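\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Risk}{\mathcal{M}_{n,d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the Noise Transition Matrix before the Classifier\\ via Tree Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the \emph{noise transition matrix} usually depend on learning to predict labels.
We show that the matrix can be recovered from samples so small that no classifier beats a constant guess.
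For Gaussian models in $\R^d$ whose labels depend on a fixed number of hidden directions, we characterize what can be learned from $n=d^\alpha$ noisy examples, $\alpha<1$.
The answer is a set of moments indexed by labeled trees, and the limiting minimax risk is a step function of $\alpha$ that can jump only at $1/2,2/3,3/4,\dots$.
For any number of Gaussian classes, the transition matrix becomes learnable exactly at $n\asymp d^{2/3}$; for probit regression the threshold is $d^{3/4}$.
With anchor points and a visibility condition, $o(d)$ examples suffice even when the shape of the class-posterior is unknown.
The lower bounds hold for all estimators.
\end{abstract}

\section{Introduction}

Can we find out how labels are corrupted before we can predict any of them?
If so, a small pilot sample would reveal which classes the annotators confuse, and how accurate a classifier could eventually become.

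\paragraph{Background.}
Under \emph{class-conditional noise} (CCN), a true label $Y=i$ is reported as $\Yt=j$ with an unknown probability $T_{ij}$.
The classical estimator reads $T$ off a fitted noisy class-posterior at \emph{anchor points} \citep{patrini}.
\citet{zhang} argued that this fit is the weak step and asked for an estimator that avoids it.
They learn $T$ jointly with a clean class-posterior, selected by maximizing pairwise total variation; \citet{li} minimize a volume instead.
Recently, \citet{dejuan} obtained finite-sample guarantees by learning only a high-purity region for each class.
Each of these methods still has to learn some function of the instance that predicts the label.
We ask whether estimating $T$ is statistically easier than all such tasks.

\paragraph{Methodology.}
The criterion of \citet{zhang} depends on the noisy class-posterior only through its \emph{distribution} on the simplex.
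It does not matter which instance receives which probability vector.
We show that this distribution can be learned while the assignment remains unknown.
We place distinct examples on the vertices of a small tree, multiply their inner products along the edges, and average.
A tree with $v$ vertices gives an accurate statistic once $n\gg d^{1-1/v}$.

The main work is the converse: nothing else in the data helps.
We prove that an example is essentially no more informative than a bounded number of one-bit measurements of a few hidden coordinates.
For $n\ll d$ these measurements form a subcritical random graph, whose components reveal only the moments of small trees.

\paragraph{Our contribution.}
We determine the limiting minimax risk of every continuous parameter, over every compact family of models, between consecutive thresholds $d^{1-1/v}$ (Theorems~\ref{thm:lower} and~\ref{thm:staircase}).
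We identify the part of a model that trees can see (Theorem~\ref{thm:visible}) and deduce that $T$ can be estimated consistently from $o(d)$ examples (Theorem~\ref{thm:anchor}), although prediction is then impossible (Proposition~\ref{prop:nopredict}).
For standard models we find exact exponents and minimax rates (Theorem~\ref{thm:examples}).

\section{Problem: Class-Conditional Noise in High Dimension}

In this section, we fix the model and the risk.
The integers $K\ge2$ and $k\ge1$ are fixed and $d\to\infty$.
Constants $C$ do not depend on $n$, $d$ or the hidden directions.
The norm $\|\cdot\|$ is Euclidean for vectors and tensors, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry.

\subsection{Noisy Labels}

Let $\gamma_d$ be the standard Gaussian measure on $\R^d$.
A \emph{link} is a map $f=(f_1,\dots,f_K):\R^k\to[0,\infty)^K$ with $f_y\in L^4(\gamma_k)$, such that the numbers $\pi_y=\int f_y\,d\gamma_k$ are positive and sum to one.
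A \emph{frame} is a matrix $U\in\R^{d\times k}$ with $U^\top U=I$.
Together they define a distribution on $\R^d\times[K]$:
\[
P_{f,U}(dx,y)=f_y(U^\top x)\,\gamma_d(dx).
\]
We write $Z=U^\top X$ for the hidden coordinates.

The clean pair $(X,Y)$ has law $P_{h,U}$ for a link $h$, so the clean class-posterior is $p=h/\sum_ih_i$.
If $\sum_ih_i\equiv1$, then $X$ is standard Gaussian and $p$ is an arbitrary function of $k$ projections, such as a network whose first layer has width $k$.
If $h_i(z)=w_i\exp(\ip{\mu_i}{z}-\|\mu_i\|^2/2)$, then class $i$ has prior $w_i$ and distribution $N(U\mu_i,I)$.

The transition matrix $T$ is row stochastic and invertible, with $T_{ii}>T_{ij}$ for $j\ne i$.
We observe $n$ independent noisy pairs $(X,\Yt)$, which have law $P_{f,U}$ with $f=T^\top h$.
All of $h$, $T$ and $U$ are unknown.

\subsection{Minimax Risk}

A \emph{family} is a compact metric space $\Theta$ with a map $\theta\mapsto(h_\theta,T_\theta)$, where $T_\theta$ is continuous and $h_\theta$ is continuous in $L^2(\gamma_k)$ and bounded in $L^4(\gamma_k)$.
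It may be infinite-dimensional.
Put $f_\theta=T_\theta^\top h_\theta$.
For a continuous finite-dimensional parameter $\Psi$ on $\Theta$, let
\[
\Risk(\Psi)=\inf_{\widehat\Psi}\ \sup_{\theta,U}\ \E\|\widehat\Psi-\Psi(\theta)\|_\infty .
\]
Our main example is $\Psi=T$.
Others are the clean Bayes error and the expected pairwise total variation of the clean class-posterior.

\subsection{Learning the Classifier}

The following bound is of a standard type.
It marks the regime that we study.

\begin{proposition}[No prediction]\label{prop:nopredict}
Fix $h$ and $T$.
There is a prior on $U$ under which the noisy sample $\mathcal S$ and a fresh clean pair $(X,Y)$ satisfy
\[
\TV\bigl(\mathrm{Law}(\mathcal S,X,Y),\ \mathrm{Law}(\mathcal S)\otimes\gamma_d\otimes\mathrm{Law}(Y)\bigr)\le C(n/d)^{1/4}.
\]
\end{proposition}

Thus, if $n=o(d)$, every learner has accuracy at most $\max_i\Pr(Y=i)+o(1)$ for some $U$, even when it is told $h$ and $T$.
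It cannot learn a useful class-posterior or a high-purity region of constant mass either.

\section{Motivation}

In this section, we introduce invariants of a link that do not refer to the frame, and we determine how much of the link they describe.

\subsection{Tree Equivalence}

Let $\tau$ be a tree on $\{1,\dots,v\}$ whose vertex $a$ carries a label $y_a\in[K]$.
For independent noisy pairs $(X_a,\Yt_a)$, its \emph{tree moment} is
\begin{equation}\label{eq:tree}
t_\tau(f)=\E\Bigl[\prod_{a=1}^v\one\{\Yt_a=y_a\}\prod_{ab\in\tau}\ip{Z_a}{Z_b}\Bigr].
\end{equation}
Equivalently, put the tensor $M_{y,j}=\int z^{\otimes j}f_y(z)\,d\gamma_k(z)$ at each vertex of label $y$ and degree $j$, and contract along the edges.
Tree moments are continuous in $L^2(\gamma_k)$ and invariant under rotations of $\R^k$.

\begin{definition}[Tree equivalence]
We write $f\sim_v f'$ if $t_\tau(f)=t_\tau(f')$ for all labeled trees with at most $v$ vertices, and $f\sim_\infty f'$ if this holds for every $v$.
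\end{definition}

\subsection{The Visible Subspace}

\begin{definition}[Visible subspace]
Let $V(f)$ be the smallest subspace $V\subseteq\R^k$ such that $M_{y,j+1}(u_1,\dots,u_j,\cdot)\in V$ for all $y$, all $j\ge0$ and all $u_1,\dots,u_j\in V$.
The \emph{visible part} $\bar f$ is the conditional expectation of $f$, under $\gamma_k$, given the projection onto $V(f)$.
The link is \emph{fully visible} if $V(f)=\R^k$.
\end{definition}

One starts from the class means and keeps adding directions that correlate with the label given the directions already found.
The link of $\operatorname{sign}(z_1+z_1z_2)$ is fully visible, whereas that of $\operatorname{sign}(z_1z_2)$ has $V=\{0\}$.
Since $T$ is invertible, $V(T^\top h)=V(h)$.

\begin{theorem}[What trees determine]\label{thm:visible}
$f\sim_\infty f'$ if and only if $\bar f'=\bar f\circ O$ almost everywhere for some orthogonal matrix $O$.
\end{theorem}

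\begin{proof}
For a rooted tree $\tau$ with root label $y$ and branches $\tau_1,\dots,\tau_j$, define recursively $u_\tau=M_{y,j+1}(u_{\tau_1},\dots,u_{\tau_j},\cdot)$.
These vectors span $V(f)$.
Both $\ip{u_{\tau_1}}{u_{\tau_2}}$ and $M_{y,j}(u_{\tau_1},\dots,u_{\tau_j})$ are tree moments, and every tree moment has the second form.

If $f\sim_\infty f'$, the two families of vectors have the same Gram matrix.
After a rotation they coincide and span the same space $V$.
Then $f_y-f'_y$ is orthogonal to all polynomials in the projection onto $V$.
Polynomials are dense in Gaussian $L^2$, so $\bar f=\bar f'$.

Conversely, for arguments in $V(f)$, replacing $f$ by $\bar f$ leaves $M_{y,j}(u_1,\dots,u_j)$ unchanged and projects $M_{y,j+1}(u_1,\dots,u_j,\cdot)$ onto $V(f)$, where it already lies.
Hence $f\sim_\infty\bar f$, and rotation invariance finishes the proof.
\end{proof}

\section{Proposed Method}

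In this section, we estimate tree moments, show that they exhaust the information in the sample, and recover $T$.
The proofs are in Appendix~\ref{app}.

\subsection{Tree Statistics}

We replace the hidden $Z$ in \eqref{eq:tree} by the observed $X$ and average over distinct examples:
\begin{equation}\label{eq:stat}
\widehat t_\tau=\frac{(n-v)!}{n!}\sum_{i_1,\dots,i_v\ \text{distinct}}\ \prod_{a=1}^v\one\{\Yt_{i_a}=y_a\}\prod_{ab\in\tau}\ip{X_{i_a}}{X_{i_b}}.
\end{equation}
This takes time $O(n^2d+n^v)$.
Let $r_v=(1/n+d^{v-1}/n^v)^{1/2}$.

\begin{lemma}\label{lem:variance}
For $n\ge v$, $\E\widehat t_\tau=t_\tau(f)$ and $\operatorname{Var}\widehat t_\tau\le Cr_v^2$, uniformly over a family.
The variance bound remains true if each $X_i$ is replaced by $\Sigma^{1/2}X_i$ with $\|\Sigma\|_{\rm op}$ bounded.
\end{lemma}

Let $t^{(v)}(\theta)$ and $\widehat t^{(v)}$ list the moments and the statistics of all labeled trees with at most $v$ vertices.
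Given a tolerance $\eta$, we form
\begin{equation}\label{eq:estimator}
\widehat\Theta=\{\theta\in\Theta:\|t^{(v)}(\theta)-\widehat t^{(v)}\|_\infty\le\eta\}.
\end{equation}
For each coordinate of $\Psi$, we output the midpoint between its smallest and largest values on $\widehat\Theta$ (and zero if $\widehat\Theta$ is empty).
This second step does not involve $d$ or $U$.

\subsection{Optimality}

Our main technical result says that tree-equivalent models cannot be distinguished by any procedure until the next threshold.

\begin{theorem}[Indistinguishability]\label{thm:lower}
Fix $\alpha\in(0,1)$, $v\ge1$ and $L\ge1$.
There are constants $J$ and $C$ and a prior $\nu_0$ on frames with the following property.
Let $f\sim_vf'$ be links whose components have $L^4$ norm at most $L$ and integral at least $1/L$.
Put $\delta=\max_{y,\,j\le J}\|M_{y,j}(f)-M_{y,j}(f')\|$.
Then, for $n\le d^\alpha$,
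\[
\TV\Bigl(\E_{U\sim\nu_0}P_{f,U}^{\otimes n},\ \E_{U\sim\nu_0}P_{f',U}^{\otimes n}\Bigr)
\le C\delta\Bigl(\frac{n^{v+1}}{d^{v}}+\frac nd\Bigr)^{1/2}+\frac{C}{\sqrt d}.
\]
\end{theorem}

With Lemma~\ref{lem:variance}, this settles the problem of testing between two fixed links when the frame is unknown.
If the smallest tree that separates them has $v\ge2$ vertices, the sample complexity is of order $d^{1-1/v}$.
If no tree separates them, $d^\alpha$ examples are insufficient for every $\alpha<1$.

For estimation, define the \emph{ambiguity}
\[
\omega_v(\Psi)=\max\{\|\Psi(\theta)-\Psi(\theta')\|_\infty:f_\theta\sim_vf_{\theta'}\}.
\]

\begin{theorem}[Minimax staircase]\label{thm:staircase}
For every family, every continuous $\Psi$ and every $v\ge1$, if $n/d^{1-1/v}\to\infty$ and $n/d^{1-1/(v+1)}\to0$, then
\[
\Risk(\Psi)\longrightarrow\tfrac12\,\omega_v(\Psi).
\]
The estimator \eqref{eq:estimator} with $\eta=\sqrt{r_v}$ attains the limit.
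The upper bound needs only the first condition on $n$, and the lower bound only the second.
\end{theorem}

For example, in every such problem $d^{0.66}$ examples give the same limiting risk as $d^{0.51}$.

\subsection{Transition Matrix Estimation}

We say that $h$ \emph{has anchor points} if $p_i(Z)$ has essential supremum $1$ for each class $i$.
No anchor point has to appear in the sample.

\begin{theorem}[Consistency without prediction]\label{thm:anchor}
Suppose that every $h_\theta$ in a family is fully visible and has anchor points.
For each $\varepsilon>0$ there is $\alpha<1$ such that $\limsup_{d}\Risk(T)\le\varepsilon$ whenever $n\ge d^\alpha$.
In particular, $\Risk(T)\to0$ for $n=\lceil d/\log d\rceil$.

If $\sum_ih_{\theta,i}\equiv1$, the same holds when we observe $\Sigma^{1/2}X$ instead of $X$, for an unknown covariance $\Sigma$ with eigenvalues in a fixed interval $[1/L,L]$.
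\end{theorem}

The proof also applies to any continuous function of $(h,T)$ that is invariant under rotations of $h$, such as the clean Bayes error.
No clean labels and no additional unlabeled data are used.

\section{Related Work}

The closest work is \citet{kong}, which builds on \citet{dicker}.
They estimate the unexplained variance of linear regression and the Bayes error of balanced logistic regression from $O(\sqrt d)$ examples, and they leave unbalanced classes and more general models open.
For unknown covariance they use path statistics, with the same variance scale $r_v^2$, and prove lower bounds in that setting.
Related statistics appear in \citet{robins}.
We borrow their polynomial approximation of $\Sigma^{-1}$ for the last part of Theorem~\ref{thm:anchor}.
\citet{chen} estimate functionals of generalized linear models with a known link by moments when $n\asymp d$.
To our knowledge, neither a characterization for general links nor the thresholds for $T$ were known.

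Tree polynomials are familiar from message passing \citep{montanari}.
The visible subspace is a version of the directions reached by first-order steps in multi-index learning \citep{troiani,damian}, where the goal is to recover $U$.
Our lower bound adapts the channel comparison idea of information percolation \citep{polyanskiy,abbe}.
Here there is no graph in the data, the two hypotheses use different channels, and the comparison is approximate.
Testing one planted model against another has also been studied for low-degree polynomials \citep{skeja}; Theorem~\ref{thm:lower} covers all tests.

In label-noise learning, \citet{zhu} use third-order agreement among nearest neighbors, assuming that neighbors share their true label.
Proposition~\ref{prop:nopredict} rules this out in our regime.
Our formula \eqref{eq:eigen} uses simultaneous diagonalization, as in \citet{anandkumar}.

\section{Examples}

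In this section, we evaluate the thresholds for concrete models.
In (a)--(e), $\Theta$ is any compact set of admissible parameters, including $T$, with nonempty interior relative to the constraints that probabilities sum to one.
In (b)--(f), $X$ is standard Gaussian.
Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{enumerate}
\item[(a)] $K$ Gaussian classes with unknown priors and unknown, affinely independent means.
\item[(b)] A halfspace through the origin: $h_2(z)=\one\{z>0\}$.
\item[(c)] A halfspace with unknown offset: $h_2(z)=\one\{z>b\}$.
\item[(d)] Probit regression: $h_2(z)=\Phi\bigl((\lambda z-b)/\sqrt{1-\lambda^2}\bigr)$, with $b$ and $\lambda\in(0,1)$ unknown.
\item[(e)] Softmax regression: $h(z)=\operatorname{softmax}(Az+b,0)$, with $k=K-1$ and $A$ invertible.
\item[(f)] All nondecreasing $1$-Lipschitz $h_2:\R\to[0,1]$ with $h_2(-2)=0$ and $h_2(2)=1$, under symmetric binary noise of rate $\rho\in[0.1,0.3]$.
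\end{enumerate}

\begin{theorem}[Exponents and rates]\label{thm:examples}
In (a)--(d), let $v$ be as in Table~\ref{tab}.
Then $\Risk(T)\le C\min\{1,r_v\}$ for all $n$ and $d$.
For every $\alpha<1$, this is tight up to a constant when $n\le d^\alpha$ and $d$ is large.
In (e), $\Risk(T)\to0$ for $n\ge d^\alpha$, with some $\alpha<1$.
In (f), $\Risk(T)\to0$ if and only if $\liminf\log n/\log d\ge1$.
\end{theorem}

\begin{table}[h]
\centering
\caption{\textbf{Estimating $T$} from $n\le d^\alpha$ examples. Prediction needs $\Omega(d)$ examples in every row.}\label{tab}
\begin{tabular}{lccc}
\toprule
Model & Tree size $v$ & Sample threshold & Rate above the threshold\\
\midrule
(a) $K$ Gaussian classes & 3 & $d^{2/3}$ & $d/n^{3/2}$\\
(b) Halfspace through the origin & 2 & $d^{1/2}$ & $d^{1/2}/n$\\
(c) Halfspace with offset & 3 & $d^{2/3}$ & $d/n^{3/2}$\\
(d) Probit regression & 4 & $d^{3/4}$ & $d^{3/2}/n^{2}$\\
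\bottomrule
\end{tabular}
\end{table}

In (a), triples of examples give $T$ in closed form.
Define $K\times K$ matrices $N_y$, which are linear combinations of tree moments and their products, by
\[
(N_y)_{ab}=\E\Bigl[\one\{\Yt_0=y,\Yt_1=a,\Yt_2=b\}\bigl((1+\ip{X_1}{X_0})(1+\ip{X_0}{X_2})-\ip{X_1}{X_2}\bigr)\Bigr].
\]
Then, for an invertible matrix $W$ that does not depend on $y$,
\begin{equation}\label{eq:eigen}
(N_1+\dots+N_K)^{-1}N_y=W^{-1}\diag(T_{1y},\dots,T_{Ky})\,W.
\end{equation}
The rows of $T$ are the joint eigenvalues of these matrices.

\section{Conclusion}

Learning the noise can be polynomially cheaper than learning the classifier, and labeled trees determine by how much.
Our analysis assumes Gaussian irrelevant coordinates and fixed $K$ and $k$.
We have not optimized the constants, which grow quickly with the tree size, and we report no experiments.
The lower bounds for $T$ do not cover sample sizes $n=d^{1-o(1)}$.

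\appendix
\section{Proof}\label{app}

\subsection{The Prior and Hermite Expansions}

Let $m=\lfloor d/k\rfloor$ and let $O_1,\dots,O_m$ be independent Haar-distributed $k\times k$ orthogonal matrices, called \emph{blocks}.
Under $\nu_0$, the frame $U$ is obtained by stacking the matrices $O_b/\sqrt m$ and padding with zero rows.
For independent $U,U'\sim\nu_0$, each entry of $U^\top U'$ is an average of $m$ independent centered variables in $[-1,1]$.
By Hoeffding's inequality, the \emph{overlap} $q=\|U^\top U'\|_{\rm op}\le1$ satisfies
\begin{equation}\label{eq:hoeffding}
\Pr(q>s)\le2k^2\exp\bigl(-ms^2/(2k^2)\bigr).
\end{equation}

Let $\mathrm{He}_j$ be the $j$th Hermite tensor and $F_{y,j}=\int\mathrm{He}_j\,f_y\,d\gamma_k$.
Parseval's identity reads $\|f_y\|_2^2=\sum_j\|F_{y,j}\|^2/j!$.
The function $x\mapsto f_y(U^\top x)$ has Hermite coefficients $U^{\otimes j}F_{y,j}$.
For any distribution $\nu$ on frames and any tensor $F$ of order $j$,
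\begin{equation}\label{eq:overlap}
\|\E_\nu U^{\otimes j}F\|^2=\E_{\nu\otimes\nu}\ip{F}{(U^\top U')^{\otimes j}F}\le\|F\|^2\,\E_{\nu\otimes\nu}q^j.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:nopredict}}

Draw $U\sim\nu_0$, and let $U'$ be an independent draw from the posterior given $\mathcal S$.
The mutual information satisfies
\[
I(U;U')\le I(U;\mathcal S)\le n\,\E\,\KL(P_{f,U}\|\gamma_d\otimes\pi)\le Cn.
\]
By \eqref{eq:hoeffding}, $\exp(mq^2/(4k^2))$ has bounded mean under $\nu_0\otimes\nu_0$.
The Donsker--Varadhan inequality therefore gives $\E q^2\le Cn/d$ for our pair $(U,U')$.
Given $\mathcal S$, the clean pair has density $g_i(x)=\E[h_i(U^\top x)\mid\mathcal S]$ with respect to $\gamma_d$.
By \eqref{eq:overlap}, $\|g_i-\Pr(Y=i)\|_2^2\le\|h_i\|_2^2\,\E[q\mid\mathcal S]$.
Bound the $L^1$ norm by the $L^2$ norm and apply Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

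Write $X_a=UZ_a+G_a$.
The vectors $G_a\sim N(0,\Pi)$, where $\Pi=I-UU^\top$, are independent of each other and of all $(Z_b,\Yt_b)$.
Expand the product of the factors $\ip{X_a}{X_b}=\ip{Z_a}{Z_b}+\ip{G_a}{G_b}$.
A nonempty set of edges of a tree has a vertex of degree one, so every term containing a factor $\ip{G_a}{G_b}$ has mean zero.
This proves unbiasedness.

Let $\kappa$ be one summand of \eqref{eq:stat}, with edge factors $X_a^\top\Sigma X_b$.
We claim that its conditional expectation given any $s\ge1$ of its examples has second moment at most $Cd^{s-1}$.
By Jensen's inequality we may also condition on all $(Z_a,\Yt_a)$.
Expand $\kappa$ into products of forms $w^\top Qw'$, where each argument is some $UZ_a$ or $G_a$ and $\|Q\|_{\rm op}\le C$.
In each product, the forms with two $G$-arguments are the edges of a forest.

Integrate out the remaining $G_a$ one at a time.
Isserlis' formula pairs up the forms containing $G_a$, replacing $(w^\top QG_a)(G_a^\top Q'w')$ by $w^\top Q\Pi Q'w'$.
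This deletes a vertex of the forest and adds a matching among some of its neighbors, which again gives a forest.
We end with boundedly many products, each having at most $s-1$ forms with two $G$-arguments.
Such a form has $L^p$ norm at most $C_p\sqrt d$, and every other form has $L^p$ norm at most $C_p$.
H\"older's inequality proves the claim.

Hence two summands sharing exactly $s\ge1$ examples have covariance at most $Cd^{s-1}$.
Such pairs are a fraction at most $Cn^{-s}$ of all pairs, and disjoint summands are independent.
The variance is at most $C\sum_{s=1}^vd^{s-1}/n^s\le Cr_v^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $c=(1-\alpha)/4$ and $J=\lceil8/c\rceil$.
By enlarging $C$, we may assume that $d$ is large.
Since $v\ge1$, the two links have the same label frequencies $\pi_y$.

\paragraph{Clipping.}
Clip each $f_y$ to $[d^{-2},d^2]$ and renormalize, obtaining a link $f^\flat$.
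Because $(f_y-d^2)_+\le f_y^2/d^2$, we have
\begin{equation}\label{eq:clip}
\|f_y^\flat-f_y\|_2\le Cd^{-2},\qquad \tfrac12d^{-2}\le f^\flat_y\le2d^2.
\end{equation}
Do the same for $f'$.
This changes the law of $n$ examples by at most $C/d$ in total variation, so it suffices to treat clipped examples.

\paragraph{Probes.}
An \emph{address} $a=(y,j,b,i)$ consists of a uniform $y\in[K]$, a uniform $j\in[J]$, and then uniform tuples $b\in[m]^j$ and $i\in[k]^j$.
Using the coefficients of the unclipped link, set
\[
\xi_{f,U}(a)=\zeta\,\bigl((O_{b_1}\otimes\dots\otimes O_{b_j})F_{y,j}\bigr)_i,\qquad \zeta=\frac1{2L\sqrt{J!}},
\]
so that $|\xi_{f,U}|\le1/2$.
A \emph{probe} is an address $a$ together with a sign $\sigma\in\{\pm1\}$ of conditional mean $\xi_{f,U}(a)$.
Examples and probes are independent given $U$.
Inner products of functions of $a$ are taken under the law of the address.

Call a distribution $\nu$ on frames \emph{diffuse} if its density with respect to $\nu_0$ is at most $d^{5n}$.
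Since $n\log d=o(d^{1-2c})$, \eqref{eq:hoeffding} with $s=d^{-c}$ shows that every diffuse $\nu$ satisfies
\begin{equation}\label{eq:diffuse}
\E_{\nu\otimes\nu}q^j\le2d^{-cj}\qquad(1\le j\le J).
\end{equation}

\begin{lemma}[One example against $R$ probes]\label{lem:compare}
There is a constant $R$ such that the following holds for all diffuse $\nu,\nu'$.
Compare the hypothesis $(f,\,U\sim\nu)$ with $(f',\,U\sim\nu')$.
The KL divergence for one clipped example is at most the KL divergence for $R$ probes plus $Cd^{-2}$.
\end{lemma}

\begin{proof}
Let $D_{y,j}=\E_\nu U^{\otimes j}F_{y,j}-\E_{\nu'}U^{\otimes j}F'_{y,j}$ and $\Delta=\E_\nu\xi_{f,U}-\E_{\nu'}\xi_{f',U}$.
Then
\[
\|\Delta\|^2=\frac{\zeta^2}{KJ}\sum_y\sum_{j=1}^Jk^{-j}\|D_{y,j}\|^2.
\]
We compare both divergences with $\|\Delta\|^2$.

\emph{The example.}
Its two densities are $g_y(x)=\E_\nu f^\flat_y(U^\top x)$ and the analogous $g'_y$.
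Undo the clipping by \eqref{eq:clip} and apply Parseval's identity.
The constant terms cancel, and by \eqref{eq:overlap} and \eqref{eq:diffuse} the degrees above $J$ contribute at most $Cd^{-cJ}\le Cd^{-8}$.
Thus $\sum_y\|g_y-g'_y\|_2^2\le C\|\Delta\|^2+Cd^{-4}$.

Next, split $g'_y$ into its constant term $\pi_y+O(d^{-2})$, its part of degrees $1$ to $J$, and the rest.
By \eqref{eq:overlap} and \eqref{eq:diffuse}, the last two parts have squared $L^2$ norms at most $Cd^{-c}$ and $Cd^{-8}$.
Gaussian hypercontractivity gives $\|Q\|_{2J}\le(2J-1)^{J/2}\|Q\|_2$ for polynomials $Q$ of degree at most $J$, so the middle part has $2J$th moment at most $Cd^{-8}$.
By Markov's inequality, $\gamma_d(g'_y<\pi_y/2)\le Cd^{-8}$.
On this event we use $(g_y-g'_y)^2/g'_y\le8d^6$.
Therefore
\begin{equation}\label{eq:example}
\KL(g\|g')\le\sum_y\int\frac{(g_y-g'_y)^2}{g'_y}\,d\gamma_d\le C_1\|\Delta\|^2+Cd^{-2},
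\end{equation}
with a constant $C_1$ that does not involve $R$.

\emph{The probes.}
Let $P$ and $P'$ be the two laws of $R$ probes, and let $\psi=\sum_{r=1}^R\Delta(a_r)\sigma_r$.
Then $\E_P\psi-\E_{P'}\psi=R\|\Delta\|^2$.
As in \eqref{eq:overlap}, $|\ip{\xi_{f,U}}{\xi_{f,U'}}|\le q/4$.
By Cauchy--Schwarz and \eqref{eq:diffuse},
\[
\E_\nu\ip{\Delta}{\xi_{f,U}}^2=\ip{\Delta^{\otimes2}}{\E_\nu\xi_{f,U}^{\otimes2}}
\le\|\Delta\|^2\bigl(\E_{\nu\otimes\nu}\ip{\xi_{f,U}}{\xi_{f,U'}}^2\bigr)^{1/2}\le d^{-c}\|\Delta\|^2.
\]
Hence $\E_P\psi^2\le(R+R^2d^{-c})\|\Delta\|^2\le2R\|\Delta\|^2$ for large $d$, and likewise under $P'$.
Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most $\KL(P\|P')$.
Cauchy--Schwarz gives
\[
(\E_P\psi-\E_{P'}\psi)^2\le2H^2\,(\E_P\psi^2+\E_{P'}\psi^2),
\]
so $\KL(P\|P')\ge R\|\Delta\|^2/8$.
By \eqref{eq:example}, $R=\lceil8C_1\rceil$ works.
\end{proof}

Given the addresses of a set of probes, form a bipartite multigraph by joining each probe to its blocks $b_1,\dots,b_j$.
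A component is \emph{good} if it has at most $v$ probes and no cycle, where parallel edges count as a cycle.

\begin{lemma}[Good components]\label{lem:good}
Given the addresses, and with $U\sim\nu_0$, the signs in a good component have the same law under $f$ and $f'$.
\end{lemma}

\begin{proof}
The law is determined by the numbers $\E\prod_{r\in S}\sigma_r=\E\prod_{r\in S}\xi_{f,U}(a_r)$, for sets $S$ of probes in the component.
Up to the factor $\zeta^{|S|}$, such a number is a contraction of tensors along the edges that meet $S$.
A probe carries its tensor $F_{y,j}$.
A block with $l$ such edges carries $\E[O^\top e_{i_1}\otimes\dots\otimes O^\top e_{i_l}]$, where $i_1,\dots,i_l$ are the inner indices of those edges.

The block tensor is invariant under the orthogonal group.
By the first fundamental theorem of invariant theory \citep{weyl}, it vanishes for odd $l$, and for even $l$ it is a linear combination of products of Kronecker deltas that pair up its indices.
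By the formula for Hermite tensors, $F_{y,j}$ is a signed sum of terms in which some indices are paired by Kronecker deltas and the remaining $j'$ indices carry $M_{y,j'}$.
None of the coefficients in these expansions depends on $f$.

Substitute both expansions.
In each resulting term, every probe of $S$ carries one moment tensor, and the deltas join the edges into edge-disjoint trails.
The component has no closed trail.
Hence every trail connects the moment tensors of two different probes, and these connections form a forest on $S$.
The term is therefore a product of tree moments with at most $v$ vertices each, and these agree because $f\sim_vf'$.
\end{proof}

\begin{lemma}[All probes]\label{lem:all}
With $U\sim\nu_0$, the KL divergence between the two laws of $N=Rn$ probes is at most $C\delta^2(n^{v+1}/d^v+n/d)$.
\end{lemma}

\begin{proof}
The addresses have the same law under both hypotheses.
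Given the addresses, different components use different blocks and are independent, so their divergences add.
Good components contribute zero.
For any other component, revealing $U$ can only increase the divergence.
Each of its probes then contributes at most $(\xi_{f,U}-\xi_{f',U})^2/(1-\xi_{f',U}^2)\le C\delta^2$.

It remains to bound the probability that a given probe is not in a good component.
If its component has more than $v$ probes, there is a sequence of $v$ further probes, each sharing a block with the given probe or with an earlier one.
This has probability at most $N^v(vJ^2/m)^v\le C(n/d)^v$.
If the component has $s\le v$ probes and a cycle, it has at least as many edges as vertices.
When its edges are listed in order, at least $s$ of them therefore end at a block that was already used.
For a given set of $s$ probes this has probability at most $Cm^{-s}$, and there are at most $N^{s-1}$ sets to consider.
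The total for this case is at most $C/d$.
Summing over the $N$ probes proves the lemma.
\end{proof}

Finally, we replace the examples by probes one at a time.
Consider $n$ slots, of which the first $l$ hold $R$ probes each and the others hold one clipped example each.
Let $D_l$ be the KL divergence between the two hypotheses for this experiment, with $U\sim\nu_0$.
Experiments $l-1$ and $l$ differ only in slot $l$.

Fix the contents of all other slots, and let $\nu$ and $\nu'$ be the posteriors of $U$ under $f$ and $f'$.
As $U$ varies, the likelihood of one slot changes by a factor of at most $\max\{4d^4,3^R\}\le d^5$.
Both posteriors are therefore diffuse, whatever the contents.
The chain rule and Lemma~\ref{lem:compare} give $D_{l-1}\le D_l+Cd^{-2}$.
Thus $D_0\le D_n+C/d$.
Lemma~\ref{lem:all} and Pinsker's inequality complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:staircase}}

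Let $\Omega_v(\eta)$ be the maximum of $\|\Psi(\theta)-\Psi(\theta')\|_\infty$ subject to $\|t^{(v)}(\theta)-t^{(v)}(\theta')\|_\infty\le\eta$.
By compactness and continuity, $\Omega_v(\eta)\downarrow\omega_v(\Psi)$ as $\eta\downarrow0$.
The first condition on $n$ gives $r_v\to0$.
By Lemma~\ref{lem:variance}, with $\eta=\sqrt{r_v}$ the true $\theta$ lies in $\widehat\Theta$ with probability at least $1-Cr_v$.
On this event the error is at most $\Omega_v(2\eta)/2$, and it is always bounded.
This proves the upper bound.

For any $\theta,\theta'$, let $P,P'$ be the laws of the sample with $U\sim\nu_0$.
Le Cam's two-point inequality gives
\begin{equation}\label{eq:lecam}
\Risk(\Psi)\ge\tfrac12\|\Psi(\theta)-\Psi(\theta')\|_\infty\bigl(1-\TV(P,P')\bigr).
\end{equation}
Choose a pair attaining $\omega_v(\Psi)$.
Under the second condition on $n$, Theorem~\ref{thm:lower} with $\alpha=v/(v+1)$ gives $\TV(P,P')\to0$. \qed

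\subsection{Proof of Theorem~\ref{thm:anchor}}

Suppose that $f_\theta\sim_\infty f_{\theta'}$.
By full visibility and Theorem~\ref{thm:visible}, the two links differ by a rotation, so their noisy class-posteriors have the same distribution.
The noisy class-posterior is $T^\top p(Z)$.
Its support lies in the convex hull of the rows of $T$, and by the anchor condition it contains every row.
Since $T$ is invertible, the rows are exactly the vertices of the convex hull of the support.
Diagonal dominance orders them, so $T_\theta=T_{\theta'}$.

By compactness, it follows that $\omega_v(T)\downarrow0$.
Choose $v$ with $\omega_v(T)<\varepsilon$ and $\alpha\in(1-1/v,1)$, and apply the upper bound of Theorem~\ref{thm:staircase}.

Now suppose that we observe $\Sigma^{1/2}X$, so that the edge factors in \eqref{eq:stat} become $X_a^\top\Sigma X_b$.
Subdivide an edge by $l$ new vertices and sum over their labels.
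Since $\E XX^\top=I$, this changes the edge factor to $X_a^\top\Sigma^{l+1}X_b$ in expectation.
Given $\eta'\in(0,1)$, choose a polynomial $Q$ with $Q(0)=0$ and $|Q-1|\le\eta'$ on $[1/L,L]$.
For each $\tau$ with at most $v$ vertices, a fixed linear combination of statistics of subdivided trees has the mean obtained from the edge factors $X_a^\top Q(\Sigma)X_b$.
These trees have at most $v'$ vertices, where $v'$ does not depend on $d$.

The multilinear forms $(u_1,\dots,u_j)\mapsto\E[\one\{\Yt=y\}\prod_i\ip{u_i}{X}]$ on $\R^d$ are bounded on unit vectors independently of $d$.
Evaluate the mean from the leaves to the root.
Since $\|Q(\Sigma)-I\|_{\rm op}\le\eta'$, it differs from $t_\tau(f)$ by at most $C\eta'$, with $C$ independent of $Q$.
By Lemma~\ref{lem:variance}, the variance tends to zero if $n\ge d^\alpha$ with $\alpha>1-1/v'$.
Choose $\eta$ with $\Omega_v(2\eta)\le\varepsilon$, then $\eta'$ with $C\eta'\le\eta/2$, and use these estimates in \eqref{eq:estimator}. \qed

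\subsection{Proof of Theorem~\ref{thm:examples}}

For (a)--(d) it suffices to check two facts:
\begin{enumerate}
\item[(i)] $T$ is a Lipschitz function of $t^{(v)}(\theta)$ on $\Theta$;
\item[(ii)] through an interior point of $\Theta$ passes a smooth curve along which $t^{(v-1)}$ is constant and $T$ has nonzero derivative.
\end{enumerate}
Under (i), minimizing $\|t^{(v)}(\theta)-\widehat t^{(v)}\|_\infty$ gives risk at most $Cr_v$, by Lemma~\ref{lem:variance}.
Under (ii), take two points of the curve at distance $s=c_0\min\{1,r_v\}$.
The moment tensors are smooth in the parameters of these models, so $\delta\le Cs$.
For $n\le d$ we have $s^2(n^v/d^{v-1}+n/d)\le3c_0^2$.
If $c_0$ is small and $d$ is large, Theorem~\ref{thm:lower} with $v-1$ in place of $v$ bounds the total variation by $1/2$.
Then \eqref{eq:lecam} gives a lower bound of order $s$.

\paragraph{Model (a).}
The matrix $\Gamma_{ij}=1+\ip{\mu_i}{\mu_j}$ is invertible by affine independence.
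Put $W=\Gamma\diag(w)T$ and $\Lambda_y=\diag(T_{1y},\dots,T_{Ky})$.
Since $\E[ZZ^\top\mid Y=i]=\mu_i\mu_i^\top+I$, we get $N_y=W^\top\diag(w)\Lambda_yW$.
As $\sum_y\Lambda_y=I$, this proves \eqref{eq:eigen}.

Suppose that two parameters have vectors $t^{(3)}$ within $\eta$ of each other, and put $Q=WW'^{-1}$.
By compactness and \eqref{eq:eigen}, the entries $Q_{ij}(T_{iy}-T'_{jy})$ of $\Lambda_yQ-Q\Lambda'_y$ are $O(\eta)$.
The matrix $Q$ is bounded and $|\det Q|$ is bounded away from zero.
So there is a permutation $\sigma$ with every $|Q_{i\sigma(i)}|$ bounded away from zero, and $|T_{iy}-T'_{\sigma(i)y}|\le C\eta$.
Diagonal dominance holds with a uniform gap on $\Theta$, which forces $\sigma$ to be the identity for small $\eta$.
This proves (i).

Let $B$ have rows $w_i(1,\mu_i^\top)$.
Trees with at most two vertices depend only on $T^\top B$.
Move $T$ along any line of stochastic matrices and adjust $B$ to keep $T^\top B$ fixed.
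The first column of $B$ still sums to one, so this defines smooth curves of priors and means, proving (ii).

\paragraph{Models (b)--(d).}
Write $f_2=\rho+\beta h_2$, where $\rho=T_{12}$ and $\beta=1-T_{12}-T_{21}>0$.
Set $\lambda=1$ for halfspaces.
The Hermite coefficients of $f_2$ are
\[
a_0=\rho+\beta\Phi(-b),\quad a_1=\beta\lambda\phi(b),\quad a_2=\lambda b\,a_1,\quad a_3=\lambda^2(b^2-1)\,a_1.
\]
Since $f_1=1-f_2$, the vector $t^{(v)}$ is a polynomial in $a_0,\dots,a_{v-1}$.
Conversely, the star with $j$ leaves and all labels equal to $2$ has moment $a_1^jM_{2,j}$, and $a_1$ is positive and bounded away from zero.
So $a_0,\dots,a_{v-1}$ are Lipschitz functions of $t^{(v)}$.

In (b), $b=0$ is known.
In (c), $b=a_2/a_1$.
In (d), $\lambda^2=(a_2/a_1)^2-a_3/a_1$ and $b=a_2/(\lambda a_1)$.
In each case $a_1$ and $a_0$ then give $\beta$ and $\rho$, which proves (i).

For (ii), hold $a_0,\dots,a_{v-2}$ fixed.
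In (b), vary $\beta$.
In (c), vary $b$, which gives $d\rho/db=\beta(\phi(b)-b\Phi(-b))>0$.
In (d), vary $\lambda$, which gives $d\log\beta/d\lambda=-(1+b^2)/\lambda\ne0$.

\paragraph{Model (e).}
The link has anchor points because $A$ is invertible.
By Stein's identity, the vectors $\int h_iz\,d\gamma_k$ for $i<K$ are the rows of $HA$.
Here $H$ is the positive definite matrix obtained from $\E[\diag(h)-hh^\top]$ by deleting the last row and column.
So the link is fully visible, and the proof of Theorem~\ref{thm:anchor} shows that the tree moments together determine $T$.

The substitution $s=Az+b$ moves the parameters out of the softmax and into a polynomial times a nondegenerate Gaussian density.
Hence every $t_\tau$ is real analytic in $(A,b,T)$.
The ring of germs of real analytic functions on a closed ball is Noetherian \citep{frisch}.
Cover $\Theta\times\Theta$ by finitely many closed balls on which both matrices $A$ stay invertible.
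It follows that finitely many of the functions $t_\tau(f_\theta)-t_\tau(f_{\theta'})$ have the same common zeros in $\Theta\times\Theta$ as all of them.
Thus $\omega_v(T)=0$ for some finite $v$, and Theorem~\ref{thm:staircase} applies.

\paragraph{Model (f).}
The family is compact by the Arzel\`a--Ascoli theorem.
Every link has anchor points, and it is fully visible because $\int zh_2\,d\gamma_1>0$.
Theorem~\ref{thm:anchor} gives sufficiency.

For necessity, by Theorem~\ref{thm:staircase} it is enough to show that $\omega_v(T)>0$ for every $v$.
Take $\rho=0.2$ and $h_2(z)=(z+2)/4$ on $[-2,2]$.
Monomials are linearly independent on $(-1,1)$, so there is a smooth $g$ supported there with $\int z^jg\,d\gamma_1=\int z^j(2h_2-1)\,d\gamma_1$ for all $j<v$.
For small $s>0$, the parameters $\rho'=\rho+s$ and $h'_2=h_2+sg/(1-2\rho')$ belong to the family.
The difference $f'_2-f_2=s(1-2h_2+g)$ is orthogonal to all polynomials of degree less than $v$.
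Hence $f\sim_vf'$ although $T\ne T'$. \qed

\end{document}
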